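\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE Predictive Self-Entropy in General Universal Coding:\\ All Limit Laws and the Redundancy Cost of Leaving the Factor Two}
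\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential coder pays a code length $L_n$, and the entropies of its forecasts add up to a cumulative self-entropy $S_n$. Sch\"urmann proved that, for the Dirichlet predictor on a nonuniform memoryless source, $S_n$ has twice the asymptotic variance of $L_n$. We treat all predictors of logarithmic redundancy, for memoryless and Markov models with $d$ parameters. At almost every source, the normalized gap $S_n-L_n$ is independent of the code length in every limit of the logarithmically averaged joint law. The least redundancy at which the gap can have limit law $\mu$ is $(d/2+J(\mu)/8+o(1))\log n$, where $J$ is the Fisher information relative to the standard Gaussian. In the memoryless case, changing the variance ratio from $2$ to $1+\gamma$ therefore costs an additional $\frac{(\gamma-1)^2}{8\gamma}\log n$ nats. Every predictor with redundancy $\frac d2\log n+O(1)$ obeys the Dirichlet central limit theorem at almost every source, and no unbounded term can replace $O(1)$. For context-tree weighting of bounded depth, that theorem holds at every nonuniform tree source of the model with positive transition probabilities.
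\end{abstract}

\section{Introduction}
A sequential predictor announces a distribution $q_t$ for the symbol $X_t$ after seeing $X_1,\dots,X_{t-1}$. Used with an arithmetic coder, it incurs the ideal code length
\begin{equation}\label{eq:L}
L_n=-\sum_{t=1}^n\log q_t(X_t).
\end{equation}
Before each symbol, the predictor expects to pay the Shannon entropy $H(q_t)$. The total of these expectations is the cumulative predictive self-entropy
\begin{equation}\label{eq:S}
S_n=\sum_{t=1}^nH(q_t).
\end{equation}
Sch\"urmann \cite{Schuermann2026} obtained the joint central limit theorem (CLT) for this pair when $q_t$ is a Dirichlet (add-$\alpha$) rule. On a nonuniform memoryless source, the asymptotic variance of $S_n$ is twice that of $L_n$. He also found the covariance matrix for Markov sources, and he left context-tree mixtures as an open case.

His proof uses the particular weights with which the Dirichlet rule reuses past symbols. This leaves open whether the factor two belongs to that rule or to universal coding itself. Another good code might report a more stable self-entropy, or one with non-Gaussian fluctuations.

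We answer this question exactly. For a model with $d$ parameters, Rissanen's bound \cite{Rissanen1984} puts the best possible redundancy at $\frac d2\log n$ for almost every source. We show that a predictor whose normalized gap $S_n-L_n$ has limit law $\mu$ needs redundancy at least
\begin{equation}\label{eq:intro-cost}
\Bigl(\frac d2+\frac{J(\mu)}8-o(1)\Bigr)\log n,
\end{equation}
where $J(\mu)$ is the Fisher information of $\mu$ relative to $\Normal(0,1)$. We attain this bound for every $\mu$ with $J(\mu)<\infty$. The case $J(\mu)=0$ is the law found in \cite{Schuermann2026}. Optimal redundancy thus forces the factor two, and each departure from it has a known price. We also find the exact redundancy condition that guarantees the Dirichlet CLT along all sample sizes, and we prove that CLT for context-tree weighting.

\subsection{Relation to prior work}
The closest work is \cite{Schuermann2026}. Its two central limit theorems correspond to $\mu=\Normal(0,1)$ in our construction, and Lemma~\ref{lem:dirichlet} is a functional form of its linearization. The Brownian transformation in that lemma was studied by Jeulin and Yor \cite{JeulinYor1990}.

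In prequential statistics, Dawid \cite{Dawid1984} used likelihood-ratio martingales to show that a Bayesian forecaster is efficient at almost every parameter; see also \cite{SkourasDawid1999}. Normal limits for cumulative forecast errors were studied in \cite{SSD1992}. The principle that two successful forecasters must nearly agree is known as Jeffreys's law. Vovk \cite{Vovk2007} proves a quantitative version with geometric mixtures, and Lemma~\ref{lem:compare} uses that argument. Parts 1 and 2 of Theorem~\ref{thm:two} follow quickly once it is combined with \cite{Schuermann2026}.

Lemma~\ref{lem:indep} is a logarithmically averaged relative of the almost-everywhere convolution theorem \cite[Ch.~8]{vanderVaart1998}. Its proof borrows the covariance method of Lacey and Philipp \cite{LaceyPhilipp1990}. The functional $J/8$ is the Donsker--Varadhan rate of the Ornstein--Uhlenbeck process, and it is known to govern large deviations from the almost-sure CLT \cite{MarchSeppalainen1997,Heck1998}. Those results concern improbable paths under one fixed law. Our problem concerns the typical behavior of a predictor that must serve a whole family of sources. The main new result is Theorem~\ref{thm:main}: this rate adds to the parameter cost $d/2$, and a single predictor attains the sum throughout the model.

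For context-tree weighting \cite{WST1995}, consistency of the posterior and of the predictive distribution is proved in \cite{Kontoyiannis2022}, and posterior entropy estimates are analyzed in \cite{PK2023}. The sum \eqref{eq:S} requires a finer comparison with the true-tree predictor, which we give in Section~\ref{sec:ctw}.

\section{Model and Definitions}\label{sec:model}
Let $\Acal$ be an alphabet with $m\ge2$ letters, let $r\ge0$, and put $\Wcal=\Acal^r$. A \emph{tree} is a set $\Tcal$ of words of length at most $r$ that contains exactly one suffix of each word in $\Wcal$. Write $W_t=X_{t-r}^{t-1}$ and let $c_t$ be its suffix in $\Tcal$. The past $(X_t)_{t\le0}$ is fixed and known, and $\Fcal_t=\sigma(X_1^t)$.

The parameter set $\Theta$ consists of all families $\theta=(\theta_c)_{c\in\Tcal}$ of strictly positive probability vectors on $\Acal$. Its dimension is $d=(m-1)|\Tcal|$, and ``almost every $\theta$'' refers to Lebesgue measure on $\Theta$. Under $\Pp_\theta$, the conditional law of $X_t$ given $\Fcal_{t-1}$ is $p_t=\theta_{c_t}$. The choice $\Tcal=\Acal^r$ is the Markov model of order $r$, which is memoryless for $r=0$. We write $\pi$ for the stationary law of $W_t$, and also for that of $c_t$. Expectations are under $\Pp_\theta$ unless marked otherwise, and logarithms are natural.

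For a strictly positive probability vector $p$, define
\[
\phi[p](a)=-\log p(a)-H(p),\qquad V(p)=\ip{p}{\phi[p]^2}.
\]
Here $\ip{\cdot}{\cdot}$ is the Euclidean inner product, with norm $\norm{\cdot}$, and products of vectors are taken coordinatewise. Set
\begin{equation}
h=\sum_c\pi(c)H(\theta_c),\qquad \nu=\sum_c\pi(c)V(\theta_c),\qquad
\sigma^2=\lim_{n\to\infty}\frac1n\Var\bigl(\log\Pp_\theta(X_1^n)\bigr).
\end{equation}
We have $\nu>0$ except at the uniform i.i.d.\ source. For $r=0$, both $\sigma^2$ and $\nu$ equal the varentropy.

A \emph{predictor} $Q$ is a sequence of strictly positive probability vectors $q_t$ that are functions of $X_1^{t-1}$ and do not depend on $\theta$. It assigns the probability $Q(X_1^n)=e^{-L_n}$. Its pointwise and mean redundancies are
\begin{equation}
\Lambda_n=\log\frac{\Pp_\theta(X_1^n)}{Q(X_1^n)},\qquad
R_n=\E\Lambda_n=\sum_{t=1}^n\E D(p_t\|q_t),
\end{equation}
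where $D$ is relative entropy. Strict positivity of the $q_t$ is automatic when every $R_n$ is finite.

Let $N_t(c,a)$ count the times $s\le t$ with $c_s=c$ and $X_s=a$, and let $N_t(c)=\sum_aN_t(c,a)$. Fix pseudo-counts $\alpha_{c,a}>0$ with sums $\alpha_{c,0}$. The \emph{Dirichlet predictor} $K$ has forecasts
\begin{equation}
k_t=\widehat\theta_{t-1,c_t},\qquad
\widehat\theta_{t,c}(a)=\frac{N_t(c,a)+\alpha_{c,a}}{N_t(c)+\alpha_{c,0}}.
\end{equation}
It is the mixture of the $\Pp_\theta$ under a product Dirichlet prior. Its associated quantities carry a superscript $K$.

For $\nu>0$ we use the coordinates
\begin{equation}
\Delta_n=S_n-L_n,\qquad G_n=\frac{L_n-nh}{\sqrt n},\qquad Y_n=\frac{\Delta_n}{\sqrt{\nu n}}.
\end{equation}
In these coordinates, the CLTs of \cite{Schuermann2026} read $(G_n^K,Y_n^K)\Rightarrow\Normal(0,\sigma^2)\otimes\Normal(0,1)$. A general predictor may behave differently on different time scales, so we also consider the logarithmic averages
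\begin{equation}
\av_n[x_t]=\frac1{\ell_n}\sum_{t=1}^n\frac{x_t}t,\qquad \ell_n=\sum_{t=1}^n\frac1t,\qquad
\Gamma_n=\av_n\bigl[\Law(G_t,Y_t)\bigr].
\end{equation}
If $(G_n,Y_n)$ converges in law, then $\Gamma_n$ has the same limit. A set of integers has logarithmic density one if the logarithmic averages of its indicator tend to one.

For a law $\mu$ on $\R$ with a locally absolutely continuous density $f$, put
\begin{equation}\label{eq:J}
b(y)=\frac12\Bigl(y+\frac{f'(y)}{f(y)}\Bigr),\qquad J(\mu)=4\int b^2\,\dd\mu.
\end{equation}
For all other laws put $J(\mu)=\infty$. We call $\mu$ \emph{regular} if $f>0$ and $b(y)=\kappa y+b_0(y)$ with $\kappa<1/2$ and $b_0\in C_c^\infty(\R)$. Each $\Normal(0,\gamma)$ with $\gamma>0$ is regular, and $J(\Normal(0,\gamma))=(\gamma-1)^2/\gamma$.

\section{Main Results}\label{sec:main}
The first theorem identifies the possible limit laws and the least redundancy for each.

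\begin{theorem}[Limit laws and their redundancy]\label{thm:main}
Fix a tree $\Tcal$.
\begin{enumerate}
\item Let $Q$ be any predictor. For almost every $\theta$ at which $R_n=O(\log n)$, the sequence $(\Gamma_n)$ is tight and has the following property. Whenever $\Gamma_{n_j}\Rightarrow\Gamma$ along a subsequence, the second marginal $\mu$ of $\Gamma$ satisfies
\begin{equation}\label{eq:converse}
\liminf_{j\to\infty}\frac{R_{n_j}}{\log n_j}\ge\frac d2+\frac{J(\mu)}8.
\end{equation}
If $\Tcal=\Acal^r$, then in addition $\Gamma=\Normal(0,\sigma^2)\otimes\mu$.
\item For every $\mu$ with $J(\mu)<\infty$ there is a predictor such that, for almost every $\theta$,
\begin{equation}\label{eq:achieve}
\Gamma_n\Rightarrow\Normal(0,\sigma^2)\otimes\mu,\qquad
\frac{R_n}{\log n}\longrightarrow\frac d2+\frac{J(\mu)}8.
\end{equation}
\item If $\mu$ is regular, there is an explicit predictor satisfying \eqref{eq:achieve} at every nonuniform $\theta$. For this predictor, $(G_n,Y_n)$ itself converges in law, together with all moments.
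\end{enumerate}
\end{theorem}

The null set in part 1 does not depend on the subsequence. Restricting attention to second moments gives the exact range that replaces the factor two.

\begin{corollary}[Redundancy--variance trade-off]\label{cor:variance}
Let $\Tcal=\Acal^r$, $\delta\ge0$, and $\gamma_\pm=(\sqrt{1+\delta}\pm\sqrt\delta)^2$. Let $Q$ be any predictor. For almost every $\theta$ at which
\begin{equation}\label{eq:budget}
\limsup_{n\to\infty}\frac{R_n}{\log n}\le\frac{d+\delta}2,
\end{equation}
every limit point of $\av_n[\Law((S_t-th)/\sqrt t)]$ has second moment in $[\sigma^2+\gamma_-\nu,\ \sigma^2+\gamma_+\nu]$, and
\begin{equation}\label{eq:mse-lower}
\liminf_{n\to\infty}\av_n\bigl[t^{-1}\E(S_t-th)^2\bigr]\ge\sigma^2+\gamma_-\nu.
\end{equation}
Conversely, for each $\gamma\in[\gamma_-,\gamma_+]$ there is a predictor that, at every nonuniform $\theta$, satisfies \eqref{eq:budget} and
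\[
n^{-1}\E(L_n-nh)^2\to\sigma^2,\qquad n^{-1}\E(S_n-nh)^2\to\sigma^2+\gamma\nu.
\]
\end{corollary}

For $\delta=0$ the interval is a single point. The next theorem says when the logarithmic averaging can then be dropped.

\begin{theorem}[Universality of the Dirichlet CLT]\label{thm:two}
Fix a tree $\Tcal$.
\begin{enumerate}
\item Let $Q$ be any predictor. For almost every $\theta$ at which $R_n\le\frac d2\log n+O(1)$,
\begin{equation}\label{eq:clt}
\frac{(L_n-nh,\ S_n-nh)}{\sqrt n}\Rightarrow
\Normal\left(0,\begin{pmatrix}\sigma^2&\sigma^2\\ \sigma^2&\sigma^2+\nu\end{pmatrix}\right),
\qquad \frac{\E(S_n-nh)^2}n\to\sigma^2+\nu.
\end{equation}
If the positive part of $\Lambda_n$ also satisfies $\norm{\Lambda_n^+}_{L^2}=o(\sqrt n)$, then
\begin{equation}\label{eq:mse-L}
n^{-1}\E(L_n-nh)^2\to\sigma^2.
\end{equation}
\item For almost every $\theta$ at which $R_n\le(\frac d2+o(1))\log n$, the same conclusions hold along a set of logarithmic density one.
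\item For every sequence $\omega_n\uparrow\infty$ there is a predictor with $R_n\le\frac d2\log n+o(\omega_n)$ at every $\theta$, such that $(S_n-nh)/\sqrt n$ is not tight at any nonuniform $\theta$.
\end{enumerate}
\end{theorem}

The condition on $\Lambda_n^+$ holds for every code with worst-case regret $o(\sqrt n)$.

\begin{remark}[The null set cannot be removed]
Let $r=0$, fix a nonuniform $\theta_0$, and take $Q=\frac12(K+\Pp_{\theta_0})$. Then $R_n\le R_n^K+\log2$ at every $\theta$. At $\theta_0$ we have $R_n\le\log2$, so $\sum_t\E\norm{q_t-p_t}^2<\infty$ by Pinsker's inequality. By \eqref{eq:entropy-id} below, $(S_n-nh)/\sqrt n\to0$ in $L^2$ at this source.
\end{remark}

\section{Linear Representations and Comparison Lemmas}\label{sec:linear}
Constants $C$ may depend on $\theta$, $\Tcal$, and the pseudo-counts. We write $\xi_t=O_*(v_t)$ if $\norm{\xi_t}_{L^s}=O(v_t)$ for every $s<\infty$. A sequence of events is \emph{rare} if its probabilities are $O(t^{-s})$ for every $s$. By H\"older's inequality, rare events can be ignored in our $O_*$ estimates whenever the moments of the quantities involved grow at most polynomially. For martingale differences $\xi_t$ and $s\ge2$, the inequalities of Burkholder \cite[Ch.~2]{HallHeyde1980} and Minkowski give
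\begin{equation}\label{eq:burkholder}
\Bigl\|\sum_{t\le n}\xi_t\Bigr\|_{L^s}^2\le C_s\sum_{t\le n}\norm{\xi_t}_{L^s}^2.
\end{equation}
We also use Hardy's inequality for real sequences,
\begin{equation}\label{eq:hardy}
\sum_{t\le n}\frac1{t^2}\Bigl(\sum_{s\le t}x_s\Bigr)^2\le4\sum_{t\le n}x_t^2.
\end{equation}

\begin{lemma}[Averaging over contexts]\label{lem:average}
Let $F:\Wcal\to\R$ have $\pi$-mean zero, and let $a_t$ be $\Fcal_{t-1}$-measurable.
\begin{enumerate}
\item $\sum_{t\le n}F(W_t)=O_*(\sqrt n)$.
\item If $a_t=O_*(t^{-1/2})$ and $a_{t+1}-a_t=O_*(t^{-1})$, then $\sum_{t\le n}a_tF(W_t)=O_*(\log n)$.
\item If $\sum_t\E|a_{t+1}-a_t|<\infty$, then $\sum_{t\le n}\E[a_tF(W_t)]=O(1)$.
\item With $\widetilde N_{t,c}=N_t(c,\cdot)-N_t(c)\theta_c$, we have, uniformly on compact subsets of $\Theta$,
\begin{equation}\label{eq:estimator}
\widehat\theta_{t,c}-\theta_c=\frac{\widetilde N_{t,c}}{t\pi(c)}+O_*(t^{-1})=O_*(t^{-1/2}).
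\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be the transition matrix of $(W_t)$. Every entry of $P^r$ is at least $(\min_{c,a}\theta_c(a))^r$. Hence $g=\sum_{j\ge0}P^jF$ converges and $\max|g|\le C\max|F|$, uniformly on compact subsets of $\Theta$. Since $g-Pg=F$,
\begin{equation}\label{eq:poisson}
F(W_t)=\zeta_t^F+g(W_t)-g(W_{t+1}),\qquad \zeta_t^F=g(W_{t+1})-(Pg)(W_t).
\end{equation}
The $\zeta_t^F$ are bounded martingale differences for $(\Fcal_t)$. Summation by parts gives
\[
\Bigl|\sum_{t\le n}a_t\bigl(F(W_t)-\zeta_t^F\bigr)\Bigr|\le C\Bigl(|a_1|+\sum_{t<n}|a_{t+1}-a_t|\Bigr).
\]
The sum $\sum_{t\le n}a_t\zeta_t^F$ has mean zero and is controlled by \eqref{eq:burkholder}. This proves parts 1--3.

Part 1 gives $N_t(c)=t\pi(c)+O_*(\sqrt t)$, so the event $N_t(c)<t\pi(c)/2$ is rare. By \eqref{eq:burkholder}, $\widetilde N_{t,c}=O_*(\sqrt t)$. Part 4 now follows from
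\[
\widehat\theta_{t,c}-\theta_c=\frac{\widetilde N_{t,c}+\alpha_{c,\cdot}-\alpha_{c,0}\theta_c}{N_t(c)+\alpha_{c,0}}.\qedhere
\]
\end{proof}

Write $\phi_t=\phi[p_t]$, $V_t=V(p_t)$, and $\varepsilon_t=\phi_t(X_t)$. Given $\Fcal_{t-1}$, the variable $\varepsilon_t$ has mean zero and variance $V_t$. Let $\zeta_t$ be the martingale difference in \eqref{eq:poisson} for $F(W_t)=H(p_t)-h$. Define
\begin{equation}
I_n=\sum_{t\le n}\varepsilon_t,\qquad M_n=\sum_{t\le n}(\varepsilon_t+\zeta_t),\qquad
u_t=\ip{q_t-p_t}{\phi_t},\qquad Z_n=\sum_{t\le n}u_t-I_n.
\end{equation}
Then $-\log\Pp_\theta(X_1^n)=nh+M_n+O(1)$, so $\sigma^2$ is the stationary second moment of $\varepsilon_t+\zeta_t$. For probability vectors $q$ and $p>0$ we shall repeatedly use
\begin{equation}\label{eq:entropy-id}
H(q)=H(p)+\ip{q-p}{\phi[p]}-D(q\|p),\qquad 0\le D(q\|p)\le\frac{\norm{q-p}^2}{\min_ap(a)}.
\end{equation}

\begin{lemma}[Linearization of an arbitrary predictor]\label{lem:linear}
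Every predictor satisfies $\Pp_\theta\{\Lambda_n<-x\}\le e^{-x}$ and
\begin{equation}\label{eq:exact}
L_n-nh=M_n+\Lambda_n+O(1),\qquad \Delta_n=Z_n-\Lambda_n-\sum_{t\le n}D(q_t\|p_t).
\end{equation}
Moreover, with constants that do not depend on the predictor,
\begin{gather}
\sum_{t\le n}\E\norm{q_t-p_t}^2\le2R_n,\qquad
\E|L_n-nh-M_n|+\E|\Delta_n-Z_n|\le C(1+R_n),\label{eq:L1}\\
\E Z_n^2\le Cn(1+R_n),\qquad \sum_{t\le n}t^{-2}\E Z_t^2\le C(\ell_n+R_n).\label{eq:Z-moments}
\end{gather}
\end{lemma}

\begin{proof}
The tail bound follows from $\E e^{-\Lambda_n}=1$, and it implies $\E|\Lambda_n|\le R_n+2$. The identities \eqref{eq:exact} follow from \eqref{eq:entropy-id} and $L_n=\sum_{t\le n}H(p_t)+I_n+\Lambda_n$. Pinsker's inequality gives the first bound in \eqref{eq:L1}. The second follows from the first, \eqref{eq:exact}, and \eqref{eq:entropy-id}. Finally, $\E I_n^2\le Cn$ and $\sum_{t\le n}\E u_t^2\le CR_n$. The two bounds in \eqref{eq:Z-moments} follow from the Cauchy--Schwarz inequality and from \eqref{eq:hardy}, respectively.
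\end{proof}

\begin{lemma}[Functional limit for the Dirichlet predictor]\label{lem:dirichlet}
At every $\theta$,
\begin{equation}\label{eq:K-linear}
\Lambda_n^K=\frac d2\log n+O_*(1),\qquad
\Delta_n^K=\sum_{t\le n}\frac{I_{t-1}}t-I_n+O_*(\log n)=O_*(\sqrt n).
\end{equation}
If $\nu>0$, then, as processes indexed by $s\in[0,1]$,
\begin{equation}\label{eq:fclt}
n^{-1/2}\bigl(M_{\lfloor ns\rfloor},I_{\lfloor ns\rfloor},\Delta^K_{\lfloor ns\rfloor}\bigr)
\Rightarrow\bigl(\mathsf M(s),\mathsf I(s),\sqrt\nu\,\mathsf B(s)\bigr).
\end{equation}
Here $(\mathsf M,\mathsf I)$ is a centered two-dimensional Brownian motion whose coordinates have variances $\sigma^2$ and $\nu$ at time one. The process $\mathsf B$ is a standard Brownian motion on $[0,1]$, independent of $(\mathsf M(1),\mathsf I(1))$.
\end{lemma}

\begin{proof}
Outside a rare event, all counts $N_n(c,a)$ are of order $n$. With $\bar\theta_c=N_n(c,\cdot)/N_n(c)$, Stirling's formula applied to the Dirichlet integrals then gives
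\[
\Lambda_n^K=\frac d2\log n-\sum_cN_n(c)D(\bar\theta_c\|\theta_c)+O(1).
\]
The sum is at most $C\sum_c\norm{\widetilde N_{n,c}}^2/n=O_*(1)$. On the rare event we use $|\Lambda_n^K|\le Cn\log(n+1)$. This proves the first claim.

By \eqref{eq:estimator}, $D(k_t\|p_t)=O_*(1/t)$ and
\begin{equation}\label{eq:uK}
u_t^K=\sum_c\frac{\ind\{c_t=c\}}{\pi(c)}\,\iota_{t,c}+O_*(t^{-1}),\qquad
\iota_{t,c}=\frac{\ip{\widetilde N_{t-1,c}}{\phi[\theta_c]}}t.
\end{equation}
Here $\iota_{t,c}=O_*(t^{-1/2})$ has increments $O_*(1/t)$, and $\sum_c\iota_{t,c}=I_{t-1}/t$. By Lemma~\ref{lem:average}(2), replacing $\ind\{c_t=c\}/\pi(c)$ by $1$ changes $\sum_{t\le n}u_t^K$ by $O_*(\log n)$. With \eqref{eq:exact}, this proves \eqref{eq:K-linear}.

The martingale $(M_n,I_n)$ has bounded increments. Their conditional covariances are functions of $W_t$, so their averages converge. The martingale invariance principle \cite[Ch.~4]{HallHeyde1980} gives the limit $(\mathsf M,\mathsf I)$. The maximum over $t\le n$ of the remainder in $\Delta_t^K$ has $L^4$ norm $O(n^{1/4}\log n)$. Also $n^{-1/2}\sum_{t\le\epsilon n}\E|I_{t-1}|/t\le C\sqrt\epsilon$. Applying the continuous mapping theorem to the part of the sum with $t>\epsilon n$, and letting $\epsilon\downarrow0$, we obtain \eqref{eq:fclt} with
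\[
\sqrt\nu\,\mathsf B(s)=\int_0^s\frac{\mathsf I(v)}v\,\dd v-\mathsf I(s).
\]
The three limit processes are jointly Gaussian. The covariance of $\mathsf I(v)$ with $\mathsf M(1)$ or $\mathsf I(1)$ is proportional to $v$, so $\mathsf B$ is uncorrelated with both. For $v\le s'$ one computes $\Cov(\mathsf I(v),\mathsf B(s'))=\sqrt\nu\,v\log(s'/v)$. Hence, for $s\le s'$,
\[
\Cov(\mathsf B(s),\mathsf B(s'))=\int_0^s\log(s'/v)\,\dd v-s\log(s'/s)=s.\qedhere
\]
\end{proof}

In particular, $R_n^K=\frac d2\log n+O(1)$, and $K$ satisfies \eqref{eq:clt} and \eqref{eq:mse-L} at every nonuniform $\theta$. The next two lemmas use the fact that a predictor does not know $\theta$.

\begin{lemma}[Cost of disagreeing with $K$]\label{lem:compare}
For a predictor $Q$, put
\[
\chi_t=\sum_a\frac{(q_t(a)-k_t(a))^2}{\max\{q_t(a),k_t(a)\}}\ \ge\ \norm{q_t-k_t}^2.
\]
For almost every $\theta$ and every rational $\lambda\in(0,1)$,
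\begin{equation}\label{eq:compare}
\frac{1-\lambda}2\sum_{t\le n}\E\chi_t\le R_n-\frac d2\log n+O(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $Q'$ have forecasts $k_t^{1-\lambda}q_t^\lambda/z_t$, where $z_t=\sum_ak_t(a)^{1-\lambda}q_t(a)^\lambda$. Put $\Xi=\sup_{n\ge0}\log(Q'(X_1^n)/K(X_1^n))\ge0$. Under $K$ the ratio is a positive martingale starting at one, so $K\{\Xi>x\}\le e^{-x}$. The prior defining $K$ has a positive density. Therefore $\E_\theta\Xi<\infty$ for almost every $\theta$. By the definition of $Q'$,
\begin{equation}\label{eq:geometric}
\lambda\log\frac{K(X_1^n)}{Q(X_1^n)}\ge-\sum_{t\le n}\log z_t-\Xi\ge\sum_{t\le n}(1-z_t)-\Xi.
\end{equation}
For $x,y>0$, the Cartwright--Field inequality \cite{CartwrightField1978} states that
\[
(1-\lambda)x+\lambda y-x^{1-\lambda}y^\lambda\ge\frac{\lambda(1-\lambda)(x-y)^2}{2\max\{x,y\}}.
\]
For $y\le x$ this is Taylor's formula in $y$ at $x$, and the other case is symmetric. Summing over the alphabet gives $1-z_t\ge\lambda(1-\lambda)\chi_t/2$. Now take expectations in \eqref{eq:geometric}; the left side has mean $\lambda(R_n-R_n^K)$.
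\end{proof}

Put $U_t=\sqrt t(\widehat\theta_t-\theta)$. Let $U=(U_c)_{c\in\Tcal}$ have independent centered Gaussian blocks with covariances $(\operatorname{diag}\theta_c-\theta_c\theta_c^{\top})/\pi(c)$.

\begin{lemma}[Independence from the estimation error]\label{lem:indep}
Let $Q$ be any predictor. For almost every $\theta$, the following holds simultaneously for all $f\in C_c(\R)$, all $c\in\Tcal$, and all Lipschitz functions $\Psi$:
\begin{equation}\label{eq:indep}
\av_n\Bigl[\E\bigl\{f(Y_t)\ind\{c_{t+1}=c\}\bigl(\Psi(U_t)-\E\Psi(U)\bigr)\bigr\}\Bigr]\longrightarrow0.
\end{equation}
\end{lemma}

\begin{proof}
First fix $f$, $c$, and a bounded Lipschitz $\Psi$. Put $T_t=f(\Delta_t/\sqrt t)\ind\{c_{t+1}=c\}$. This is a bounded function of $X_1^t$ that does not involve $\theta$. For small $\eta>0$, draw $\theta$ from the Dirichlet prior conditioned on $\Theta_\eta=\{\min_{c,a}\theta_c(a)\ge\eta\}$. Write $\bar\E$ for expectation under the joint law of $\theta$ and the data, and set
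\[
\bar\Psi_t=\bar\E[\Psi(U_t)\mid\Fcal_t],\qquad \xi_t=T_t\bigl(\Psi(U_t)-\bar\Psi_t\bigr).
\]
Then $\bar\E[\xi_s\mid\Fcal_s]=0$. For $t\le s$, let $\xi_{t,s}$ be obtained from $\xi_t$ by replacing $\Psi(U_t)$ with $\Psi(\sqrt t(\widehat\theta_t-\widehat\theta_s))$. It is $\Fcal_s$-measurable and hence orthogonal to $\xi_s$. By the uniformity in \eqref{eq:estimator},
\[
|\bar\E\xi_t\xi_s|\le C\bar\E|\xi_t-\xi_{t,s}|\le C\sqrt t\;\bar\E\norm{\widehat\theta_s-\theta}\le C\sqrt{t/s},
\]
with constants depending on $\eta$. Thus $\bar\E(\av_n[\xi_t])^2\le C/\ell_n$. This bound is summable along $n_j=\lceil e^{j^2}\rceil$, so $\av_{n_j}[\xi_t]\to0$ almost surely. Since $\xi_t$ is bounded and $\ell_{n_{j+1}}/\ell_{n_j}\to1$, the full sequence converges. By Fubini's theorem, $\av_n[\xi_t]\to0$ holds $\Pp_\theta$-almost surely for almost every $\theta\in\Theta_\eta$.

Let $\theta$ be interior to $\Theta_\eta$. Almost surely, $N_t(c',a)/t\to\pi(c')\theta_{c'}(a)$ for all $c',a$. The posterior is a product of Dirichlet laws with parameters $N_t(c',\cdot)+\alpha_{c',\cdot}$, conditioned on $\Theta_\eta$. Represent a draw $\vartheta$ from the unconditioned product by independent gamma variables. The CLT and the delta method give $\sqrt t(\widehat\theta_t-\vartheta)\Rightarrow U$; see also \cite[Thm.~3.8]{Kontoyiannis2022}. The conditioning event has probability tending to one. Hence $\bar\Psi_t\to\E\Psi(U)$ almost surely. Bounded convergence and $\eta\downarrow0$ now give \eqref{eq:indep}, with $f(\Delta_t/\sqrt t)$ in place of $f(Y_t)$, for almost every $\theta$.

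Apply this to countable families of $f$ and $\Psi$ that are dense, in the supremum norm, among compactly supported continuous functions. Outside one null set, the conclusion extends to all such functions. It extends to all Lipschitz $\Psi$ by truncation, because $\sup_t\E\norm{U_t}^2<\infty$. Since the null set no longer depends on $f$, we may replace $f$ by $f(\cdot/\sqrt\nu)$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Fix a nonuniform $\theta$ at which Lemmas~\ref{lem:compare} and~\ref{lem:indep} hold and $R_n=O(\log n)$.

\emph{Tightness.} Put $y_t=Z_t/\sqrt{\nu t}$. Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:replace}
\E|G_t-M_t/\sqrt t|+\E|Y_t-y_t|\to0,\qquad \av_n[\E y_t^2]=O(1).
\end{equation}
Since $\E M_t^2=O(t)$, the sequence $(\Gamma_n)$ is tight. Suppose that $\Gamma_{n_j}\Rightarrow\Gamma$, with second marginal $\mu$. Then $\av_{n_j}[\Law(y_t)]\Rightarrow\mu$, and $\int y^2\,\dd\mu<\infty$. Put $\rho=\liminf_jR_{n_j}/\log n_j-d/2$.

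\emph{A balance identity.} Let $\psi\in C_c^\infty(\R)$ and let $\widetilde\psi$ be an antiderivative, which is bounded. The increments $\partial Z_t=Z_{t+1}-Z_t=u_{t+1}-\varepsilon_{t+1}$ are bounded. Hence $|y_t|\le C\sqrt t$ and $|y_{t+1}-y_t|\le C/\sqrt t$. Taylor's formula gives, with a deterministic error bound,
\begin{equation}\label{eq:taylor}
\widetilde\psi(y_{t+1})-\widetilde\psi(y_t)
=\psi(y_t)\Bigl(\frac{\partial Z_t}{\sqrt{\nu t}}-\frac{y_t}{2t}\Bigr)
+\psi'(y_t)\frac{(\partial Z_t)^2}{2\nu t}+O(t^{-3/2}).
\end{equation}
Given $\Fcal_t$, the first two moments of $\partial Z_t$ are $u_{t+1}$ and $V_{t+1}+u_{t+1}^2$. Put $\eta_t=\norm{q_t-p_t}+\norm{k_t-p_t}$. By \eqref{eq:L1} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:small}
\sum_{t<n}t^{-1}\E\eta_{t+1}=O(\sqrt{\log n}).
\end{equation}
Take expectations in \eqref{eq:taylor} and sum over $t<n$. The left side telescopes to a bounded quantity. The terms with $u_{t+1}^2\le C\eta_{t+1}$ are negligible by \eqref{eq:small}. The sequence $\psi'(y_t)/t$ has increments $O(t^{-3/2})$, so Lemma~\ref{lem:average}(3) lets us replace $V_{t+1}$ by $\nu$. With $\beta_t=\psi(y_t)/\sqrt{\nu t}$, we obtain
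\begin{equation}\label{eq:balance}
\sum_{t<n}\frac{\E[y_t\psi(y_t)-\psi'(y_t)]}{2t}=\sum_{t<n}\E[\beta_tu_{t+1}]+o(\log n).
\end{equation}

\emph{Bounding the right side.} Split $u_{t+1}=u^K_{t+1}+\ip{q_{t+1}-k_{t+1}}{\phi_{t+1}}$. For the first term,
\[
\beta_tu_{t+1}^K=\frac{\psi(y_t)}{t\sqrt\nu}\sum_c\ind\{c_{t+1}=c\}\ip{U_{t,c}}{\phi[\theta_c]}.
\]
We have $\psi(y_t)-\psi(Y_t)\to0$ in $L^2$, and $U_t$ is bounded in $L^2$. Lemma~\ref{lem:indep}, with linear $\Psi$, therefore gives $\sum_{t<n}\E[\beta_tu^K_{t+1}]=o(\log n)$.

For the second term, apply $xy\le wx^2/2+y^2/(2w)$ to each letter $a$, with $w=(1-\lambda)/\max\{q_{t+1}(a),k_{t+1}(a)\}$. This gives
\[
\beta_t\ip{q_{t+1}-k_{t+1}}{\phi_{t+1}}
\le\frac{1-\lambda}2\chi_{t+1}+\frac{\psi(y_t)^2\,(V_{t+1}+C\eta_{t+1})}{2(1-\lambda)\nu t}.
\]
By \eqref{eq:compare}, \eqref{eq:small}, and Lemma~\ref{lem:average}(3), the right side of \eqref{eq:balance} is thus at most
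\[
R_n-\frac d2\log n+\frac1{2(1-\lambda)}\sum_{t<n}\frac{\E\psi(y_t)^2}t+o(\log n).
\]
Divide by $\log n$, pass to the limit along $(n_j)$, and let $\lambda\downarrow0$. After replacing $\psi$ by $\psi/2$, the result is
\begin{equation}\label{eq:variational}
2\int(y\psi-\psi')\,\dd\mu-\int\psi^2\,\dd\mu\le8\rho\qquad\text{for all }\psi\in C_c^\infty(\R).
\end{equation}

\emph{The Fisher information.} Optimizing \eqref{eq:variational} over multiples of $\psi$ shows that $\rho\ge0$ and that $\psi\mapsto\int(y\psi-\psi')\,\dd\mu$ has norm at most $\sqrt{8\rho}$ on $L^2(\mu)$. This functional is therefore represented by some $v\in L^2(\mu)$ with $\int v^2\,\dd\mu\le8\rho$. Equivalently, the distributional derivative of $\mu$ is the locally finite measure $(v-y)\mu$. Hence $\mu$ has a density $f$, and $f'=(v-y)f$ is locally integrable. So $f$ is locally absolutely continuous and $J(\mu)=\int v^2\,\dd\mu\le8\rho$. This is \eqref{eq:converse}.

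\emph{Independence.} Let $\Tcal=\Acal^r$. Then $\varepsilon_t+\zeta_t=\xi_{c_t}(X_t)$ for fixed vectors $\xi_c$ with $\ip{\theta_c}{\xi_c}=0$, so $M_t=\sum_c\ip{\widetilde N_{t,c}}{\xi_c}$. Put $\Psi_0(U)=\sum_c\pi(c)\ip{U_c}{\xi_c}$. By \eqref{eq:estimator} and \eqref{eq:replace}, $\E|G_t-\Psi_0(U_t)|\to0$. The Gaussian variable $\Psi_0(U)$ has variance $\sum_c\pi(c)\ip{\theta_c}{\xi_c^2}=\sigma^2$. Apply Lemma~\ref{lem:indep} with $\Psi=g\circ\Psi_0$, where $g$ is bounded and Lipschitz, and sum over $c$. For every $f\in C_c(\R)$ we get
\[
\int g(x)f(y)\,\Gamma(\dd x,\dd y)=\int g\,\dd\Normal(0,\sigma^2)\int f\,\dd\mu,
\]
which identifies $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
\emph{Construction.} Let $b(y)=\kappa y+b_0(y)$ be as in \eqref{eq:J}. Put $\Phi(x,s)=s\,b(x/s)$ for $s>0$, and $\Phi(x,0)=\kappa x$. Because $b_0\in C_c^\infty$, the function $\Phi$ is Lipschitz on $\R\times[0,\infty)$ and $|\Phi(x,s)-\kappa x|\le Cs$. Let $\widehat\nu_t$ be the value of $\nu$ at the parameter $\widehat\theta_{t-1}$. Starting from $A_0=x_0=0$, define
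\begin{equation}\label{eq:control}
a_t=\frac1{\sqrt t}\,\Phi\Bigl(\frac{x_{t-1}}{\sqrt t},\sqrt{\widehat\nu_t}\Bigr),\qquad
A_t=A_{t-1}+a_t,\qquad x_t=\Delta_t^K+A_t.
\end{equation}
Let $e_t=a_t\phi[k_t]/\widehat\nu_t$ if $\widehat\nu_t>0$ and all coordinates of this vector lie in $[-\frac12,\frac12]$. Otherwise let $e_t=0$. The predictor is
\begin{equation}\label{eq:predictor}
q_t=k_t(1+e_t).
\end{equation}
Since $\ip{k_t}{e_t}=0$, this is a positive probability vector, and it depends only on $X_1^{t-1}$. For $\mu=\Normal(0,1)$ it equals $k_t$.

\emph{Moment bounds.} Fix a nonuniform $\theta$. The function $\nu$ is smooth and bounded on $\Theta$, so $\sqrt{\widehat\nu_t}=\sqrt\nu+O_*(t^{-1/2})$. By \eqref{eq:K-linear}, $A_t=(1+\kappa/t)A_{t-1}+O_*(t^{-1/2})$. With $\kappa_+=\max\{\kappa,0\}<1/2$, iteration gives
\[
\norm{A_t}_{L^s}\le C_s\sum_{j\le t}(t/j)^{\kappa_+}j^{-1/2}=O(\sqrt t).
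\]
Thus $x_t=O_*(\sqrt t)$ and $a_t=O_*(t^{-1/2})$. The increment $\Delta^K_t-\Delta^K_{t-1}$ is bounded outside a rare event and is always $O(\log(t+1))$. Hence $x_t-x_{t-1}=O_*(1)$. The Lipschitz property of $\Phi$ now yields
\begin{equation}\label{eq:a-bounds}
a_{t+1}-a_t=O_*(t^{-1}),\qquad
a_t=\sqrt{\frac\nu t}\;b\Bigl(\frac{x_{t-1}}{\sqrt{\nu t}}\Bigr)+O_*(t^{-1}).
\end{equation}
The second case in the definition of $e_t$ is rare. Therefore
\[
e_t=\frac{a_t\phi_t}\nu+O_*(t^{-1}),\qquad
u_t-u_t^K=\frac{a_tV_t}\nu+O_*(t^{-1}),\qquad D(q_t\|p_t)=O_*(t^{-1}).
\]
By \eqref{eq:entropy-id} and Lemma~\ref{lem:average}(2), $S_n-S_n^K=A_n+O_*(\log n)$.

The increment of $L_t-L_t^K$ is $-\log(1+e_t(X_t))=O_*(t^{-1/2})$. Using $\ip{k_t}{e_t}=0$, we find that its conditional mean is
\begin{equation}\label{eq:excess-step}
\ip{k_t-p_t}{e_t}+\tfrac12\ip{p_t}{e_t^2}+O_*(t^{-3/2})
=\frac{a_tu_t^K}\nu+\frac{a_t^2V_t}{2\nu^2}+O_*(t^{-3/2}).
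\end{equation}
This is $O_*(1/t)$, so \eqref{eq:burkholder} gives $L_n-L_n^K=O_*(\log n)$. Altogether,
\begin{equation}\label{eq:controlled}
L_n-nh=M_n+O_*(\log n),\qquad \Delta_n=x_n+O_*(\log n).
\end{equation}

\emph{The limit law.} For $t<t'$ we have $\norm{A_{t'}-A_t}_{L^4}\le C\sqrt{t'-t}$. By Kolmogorov's criterion, the processes $A_{\lfloor ns\rfloor}/\sqrt n$, $s\in[0,1]$, are tight with continuous limits. Take any subsequence along which they converge jointly with \eqref{eq:fclt}. Let $\mathsf x(s)$ be the resulting limit of $x_{\lfloor ns\rfloor}/\sqrt{\nu n}$. Then $\E\,\mathsf x(s)^2\le Cs$. By \eqref{eq:a-bounds} and convergence of Riemann sums, for $0<\epsilon\le s\le1$,
\begin{equation}\label{eq:sde}
\mathsf x(s)=\mathsf x(\epsilon)+\mathsf B(s)-\mathsf B(\epsilon)+\int_\epsilon^s b\Bigl(\frac{\mathsf x(v)}{\sqrt v}\Bigr)\frac{\dd v}{\sqrt v}.
\end{equation}
For $N>0$, let $\mathsf x^\pm$ solve the same equation on $[\epsilon,1]$ with initial values $\pm N\sqrt\epsilon$. Since $b$ is Lipschitz, solutions are unique for each path of $\mathsf B$ and cannot cross. Thus $\mathsf x^\pm$ are functions of $\mathsf B$ alone, and
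\[
\mathsf x^-(1)\le\mathsf x(1)\le\mathsf x^+(1)\quad\text{with probability at least }1-C/N^2.
\]
The processes $e^{-\tau/2}\mathsf x^\pm(e^\tau)$, $\log\epsilon\le\tau\le0$, start at $\pm N$. They are diffusions with generator
\[
\tfrac12\partial_y^2+\bigl(b(y)-\tfrac y2\bigr)\partial_y=\tfrac12\partial_y^2+\frac{f'(y)}{2f(y)}\,\partial_y.
\]
This one-dimensional diffusion is positive recurrent with invariant law $\mu$, so its law converges to $\mu$ from every starting point \cite[Ch.~23]{Kallenberg2002}. Hence $\mathsf x^\pm(1)\Rightarrow\mu$ as $\epsilon\downarrow0$.

Let $\mathcal E$ be an event determined by $(\mathsf M(1),\mathsf I(1))$. It is independent of $\mathsf B$, so
\[
\Pp\{\mathsf x^+(1)\le y\}\Pp(\mathcal E)-\frac C{N^2}
\le\Pp(\{\mathsf x(1)\le y\}\cap\mathcal E)
\le\Pp\{\mathsf x^-(1)\le y\}\Pp(\mathcal E)+\frac C{N^2}.
\]
Let $\epsilon\downarrow0$ and then $N\to\infty$. We find that $\mathsf x(1)$ has law $\mu$ and is independent of $(\mathsf M(1),\mathsf I(1))$. This joint law does not depend on the subsequence. By \eqref{eq:controlled}, $(G_n,Y_n)\Rightarrow\Normal(0,\sigma^2)\otimes\mu$. Both coordinates are $O_*(1)$, so all moments converge.

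\emph{The redundancy.} Sum the expectations of \eqref{eq:excess-step} and insert \eqref{eq:uK}. The sequences $a_t\iota_{t,c}$ and $a_t^2$ have increments $O_*(t^{-3/2})$. Lemma~\ref{lem:average}(3) therefore gives
\[
R_n-R_n^K=\sum_{t\le n}\frac1t\,\E\Bigl[\frac{a_tI_{t-1}}\nu+\frac{ta_t^2}{2\nu}\Bigr]+O(1).
\]
The bracket is $O_*(1)$. By \eqref{eq:a-bounds} and the limit law just proved, its expectation tends to
\[
\frac{\E\, b(\mathsf x(1))\;\E\,\mathsf I(1)}{\sqrt\nu}+\frac12\int b^2\,\dd\mu=\frac{J(\mu)}8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $g$ be the square root of the density of $\mu$ with respect to $\Normal(0,1)$. It belongs to the Gaussian Sobolev space $H^1$, and $J(\mu)=4\int(g')^2\,\dd\Normal(0,1)$. Cut off $g$, mollify it, add a small positive constant, and normalize in $L^2$. This gives positive smooth functions $g_j\to g$ in $H^1$, each constant outside a compact set. The laws $\mu_j=g_j^2\,\Normal(0,1)$ are regular, $\mu_j\Rightarrow\mu$, and
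\[
\rho_j:=\frac d2+\frac{J(\mu_j)}8\longrightarrow\rho_\infty:=\frac d2+\frac{J(\mu)}8.
\]
Let $Q^{(j)}$ be the predictor of part 3 for $\mu_j$. By Egorov's theorem we can choose integers $n_j\ge3$, with $n_{j+1}\ge n_j^2$, as follows. Outside a set of parameters of measure at most $2^{-j}$, and for all $t\ge n_j$, we have $|R_t^{(j)}/\log t-\rho_j|\le1/j$, and $\Law(G_t^{(j)},Y_t^{(j)})$ is within $1/j$ of $\Normal(0,\sigma^2)\otimes\mu_j$ in the bounded-Lipschitz metric. Almost every $\theta$ lies in only finitely many of the excluded sets. Fix such a nonuniform $\theta$.

Define $Q$ by $q_t=k_t$ for $t\le n_1$ and $q_t=q_t^{(j)}$ for $n_j<t\le n_{j+1}$. For $n_j<n\le n_{j+1}$,
\[
R_n-R_{n_j}=R_n^{(j)}-R_{n_j}^{(j)}=\rho_j\log(n/n_j)+O(j^{-1}\log n).
\]
Since $\log n_j$ grows at least geometrically, summing over the blocks gives $R_n/\log n\to\rho_\infty$.

For $n_j<t\le n_{j+1}$, Lemma~\ref{lem:linear} gives
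\[
\E|L_t-L_t^{(j)}|=O(\log t),\qquad
\E|\Delta_t-\Delta_t^{(j)}|=\E|\Delta_{n_j}-\Delta_{n_j}^{(j)}|=O\bigl(\sqrt{n_j\log n_j}\bigr).
\]
Hence $(G_t,Y_t)\Rightarrow\Normal(0,\sigma^2)\otimes\mu$ as $t\to\infty$ outside the intervals $(n_j,n_j\log^2n_j]$. For $n_j<n\le n_{j+1}$, the sum of $1/t$ over the excluded $t\le n$ is $O(j\log\log n_j)$. This is $o(\log n)$, because $j=O(\log\log n_j)$. Thus $\Gamma_n$ has the required limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variance}]
We have $(S_t-th)/\sqrt t=G_t+\sqrt\nu\,Y_t$. By part 1 of Theorem~\ref{thm:main}, each limit point therefore has second moment $\sigma^2+\gamma\nu$, where $\gamma=\int y^2\,\dd\mu<\infty$. In \eqref{eq:variational} we have $8\rho\le4\delta$. Taking smooth cutoffs of $\psi(y)=sy$ gives
\[
2s(\gamma-1)-s^2\gamma\le4\delta\qquad\text{for all }s\in\R.
\]
Hence $\gamma>0$ and $(\gamma-1)^2\le4\delta\gamma$, which means $\gamma_-\le\gamma\le\gamma_+$. Tightness and lower semicontinuity of the second moment give \eqref{eq:mse-lower}. The converse is part 3 of Theorem~\ref{thm:main} with $\mu=\Normal(0,\gamma)$.
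\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Outside a rare event, the coordinates of $k_t$ are bounded away from zero. There \eqref{eq:entropy-id} gives $|H(q_t)-H(k_t)|\le C\norm{q_t-k_t}$, and the left side never exceeds $\log m$. With $d_t=(\E\norm{q_t-k_t}^2)^{1/2}$, it follows that at every $\theta$
\begin{equation}\label{eq:oracle}
\norm{S_n-S_n^K}_{L^2}\le C\sum_{t\le n}(d_t+t^{-1}).
\end{equation}
In parts 1 and 2, $\E|L_n-L_n^K|=\E|\Lambda_n-\Lambda_n^K|=O(\log n)$. The negative part of $\Lambda_n$ is bounded in $L^2$. So the extra condition on $\Lambda_n^+$ gives $\norm{L_n-L_n^K}_{L^2}=o(\sqrt n)$. Since $K$ satisfies \eqref{eq:clt} and \eqref{eq:mse-L}, it remains to show that \eqref{eq:oracle} is $o(\sqrt n)$ along the stated sequence.

In part 1, Lemma~\ref{lem:compare} gives $\sum_td_t^2<\infty$. Applying the Cauchy--Schwarz inequality to the tails of this series shows that $\sum_{t\le n}d_t=o(\sqrt n)$.

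In part 2, the same lemma gives $\sum_{t\le n}d_t^2=o(\log n)$. By \eqref{eq:oracle} and \eqref{eq:hardy},
\[
\av_n\bigl[t^{-1}\E(S_t-S_t^K)^2\bigr]\to0.
\]
A nonnegative sequence whose logarithmic averages vanish tends to zero along a set of logarithmic density one, by Markov's inequality and a diagonal argument.

For part 3, choose $n_j\ge4j^4$ with $n_{j+1}>2n_j$ and $\omega_{n_j}\ge j^4$. Let $\mathbf u$ be the uniform law on $\Acal$, and put $\lambda_j=j/\sqrt{n_j}\le1/2$. Set $q_t=(1-\lambda_j)k_t+\lambda_j\mathbf u$ for $n_j<t\le2n_j$, and $q_t=k_t$ at all other times. On the $j$th block, $q_t\ge k_t/2$ and
\[
q_t-p_t=\lambda_j(\mathbf u-p_t)+O_*(t^{-1/2}).
\]
So $D(p_t\|q_t)\le C\norm{q_t-p_t}^2$ outside a rare event, and $D(p_t\|q_t)=O(\log t)$ always. The block therefore contributes $O(j^2)$ to the redundancy. For $n_j<n\le n_{j+1}$ we get $R_n\le R_n^K+O(j^3)\le\frac d2\log n+o(\omega_n)$.

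On the other hand, $\ip{\mathbf u-p}{\phi[p]}=D(\mathbf u\|p)+D(p\|\mathbf u)$. By \eqref{eq:entropy-id} and Lemma~\ref{lem:average}(1),
\[
\frac{S_{2n_j}-S_{n_j}-n_jh}{\sqrt{n_j}}
=j\sum_c\pi(c)\bigl[D(\mathbf u\|\theta_c)+D(\theta_c\|\mathbf u)\bigr]+O_*(1).
\]
At a nonuniform source this tends to infinity in probability, which rules out tightness.
\end{proof}

\section{Context-Tree Mixtures}\label{sec:ctw}
Now suppose that the tree is unknown. Take a finite or countable family of finite trees $\Scal$, fixed weights $w_\Scal>0$ summing to one, and a Dirichlet predictor $K^\Scal$ for each tree. Consider
\begin{equation}\label{eq:mixture}
Q=\sum_\Scal w_\Scal K^\Scal.
\end{equation}
Context-tree weighting of depth $r$ has this form, with the family of all trees of depth at most $r$ \cite{WST1995,Kontoyiannis2022}. We say that a tree \emph{represents} a source if the source belongs to the model of that tree.

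\begin{theorem}[CLT for context-tree mixtures]\label{thm:ctw}
Let $\Tcal$ belong to the family. The predictor \eqref{eq:mixture} satisfies \eqref{eq:clt} and \eqref{eq:mse-L} for almost every parameter $\theta$ of $\Tcal$. If the family is finite, it does so at every nonuniform $\theta$ for which all other representing trees in the family are larger than $\Tcal$.
\end{theorem}

A chain with positive transition probabilities has a unique minimal tree, and every other representing tree refines it. For context-tree weighting of depth $r$, the theorem thus covers every nonuniform positive chain of order at most $r$. The route proposed in \cite{Schuermann2026} was an oracle comparison of logarithmic order. For the self-entropy we prove, and need, only an error $o(\sqrt n)$.

\begin{proof}
Write $K=K^\Tcal$. Since $Q\ge w_\Tcal K$, we have $\Lambda_n\le\Lambda_n^K-\log w_\Tcal$. Hence, at every $\theta$, $R_n\le\frac d2\log n+O(1)$ and $\Lambda_n=O_*(\log n)$. The first claim follows from part 1 of Theorem~\ref{thm:two}.

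For the second claim, take $r$ at least as large as every depth in the family. We already have $L_n-L_n^K=O_*(\log n)$. By \eqref{eq:oracle}, it suffices to prove $d_t=o(t^{-1/2})$. The posterior weights $w_{t,\Scal}=w_\Scal K^\Scal(X_1^t)/Q(X_1^t)$ satisfy
\[
q_{t+1}-k_{t+1}=\sum_{\Scal\ne\Tcal}w_{t,\Scal}\,(k^\Scal_{t+1}-k_{t+1}),\qquad
w_{t,\Scal}\le\min\Bigl\{1,\ C\,\frac{K^\Scal(X_1^t)}{K(X_1^t)}\Bigr\}.
\]

Suppose first that $\Scal\ne\Tcal$ represents the source. Its dimension $d'$ exceeds $d$. Applying \eqref{eq:K-linear} to both trees gives
\[
\log\frac{K^\Scal(X_1^t)}{K(X_1^t)}=-\frac{d'-d}2\log t+O_*(1).
\]
So $w_{t,\Scal}\to0$ in probability, and hence in $L^4$. By \eqref{eq:estimator}, $k^\Scal_{t+1}-k_{t+1}=O_*(t^{-1/2})$. H\"older's inequality shows that the corresponding summand is $o(t^{-1/2})$ in $L^2$.

Suppose next that $\Scal$ does not represent the source. A mixture is bounded by the maximum likelihood, so $K^\Scal(X_1^t)\le e^{-t\widehat h_t}$. Here $\widehat h_t$ is the empirical conditional entropy of a symbol given its context in $\Scal$. It is a continuous function of the empirical frequencies of $(W_s,X_s)$, $s\le t$. By Lemma~\ref{lem:average} for the tree $\Acal^r$, these frequencies are within $O_*(t^{-1/2})$ of their stationary values. At the stationary values the function exceeds $h$, by strict concavity of entropy. Since $L_t^K=th+O_*(\sqrt t)$, the weight $w_{t,\Scal}$ is exponentially small outside a rare event. This summand is also $o(t^{-1/2})$ in $L^2$, and there are finitely many summands.
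\end{proof}

\section{Interpretation}\label{sec:interpretation}
The coder can observe the gap $\Delta_t$, but it cannot observe the error $L_t-th$, because $h$ is unknown. It can therefore steer $S_t$ toward or away from its own code length. In a Markov model, Lemma~\ref{lem:indep} shows that it cannot correlate this correction with the error of the code length, except on a null set of sources. This is why the variance $\sigma^2$ remains in every limit.

On the time scale $\tau=\log t$, the normalized Dirichlet gap is asymptotically an Ornstein--Uhlenbeck process. Giving it the invariant law $\mu$ requires the extra drift $b$. The tilt in \eqref{eq:predictor} supplies that drift at a cost of $\frac12\int b^2\,\dd\mu$ nats per unit of $\tau$. Part 1 of Theorem~\ref{thm:main} shows that no other use of the past is cheaper.

For a memoryless source, lowering the variance ratio from $2$ to $3/2$ costs $\frac1{16}\log n$ extra nats, whatever the alphabet and the source. The cost diverges as the ratio approaches one. No code of logarithmic redundancy makes $S_n$ asymptotically as stable as $L_n$ on a set of sources of positive measure.

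\section{Conclusion and Outlook}\label{sec:conclusion}
The factor two is the zero-cost case of an exact relation between redundancy and the fluctuations of self-entropy. For Markov models, Theorem~\ref{thm:main} describes all logarithmically averaged joint limits at logarithmic redundancy and gives the least redundancy for each. Bounded excess redundancy forces the Dirichlet CLT along all sample sizes at almost every source, while any unbounded excess allows it to fail.

Two questions remain open here. For trees other than $\Acal^r$, we have characterized the law of the gap but not all of its possible couplings with the code length. For mixtures of unbounded depth, Theorem~\ref{thm:ctw} leaves a null set of sources, and we do not know for which weights that set is empty.

\end{document}
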